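# Minimal size of asymptotically exact estimators in sup-norm for regression with random design

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Hölder regression function of smoothness $\beta\le1$ is estimated in the uniform norm under a design density $\mu$ with minimum $\mu_0$. We ask how many knots, or how many linear statistics, are needed to attain the minimax exact constant. With $h$ the optimal bandwidth, $O(1/h)$ fixed knots or linear statistics suffice if and only if $\int(\mu-\mu_0)^{-1/(2\beta+1)}<\infty$. For knots chosen from the responses, the exponent becomes $1/(2\beta+2)$. We also find the exact number of cells that a step estimator needs to attain any given constant and, for $\beta<1$, the sharp asymptotics of the number of linear statistics.

**Key Words:** nonparametric regression, minimax exact constant, uniform norm, random design, knots, widths.

**AMS subject classification:** 62G08, 62G20, 41A46

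## 1 Introduction

We observe
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n.$$
The $X_i$ are independent, with a known continuous density $\mu$ on $[0,1]$ and $\mu_0=\min\mu>0$. The $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $X=(X_1,\dots,X_n)$. For $0<\beta\le1$, let
$$\Sigma(\beta,L)=\{f:|f(x)-f(y)|\le L|x-y|^\beta,\ x,y\in\mathbb R\}.$$
The function $f$ lies in the subset $\Sigma_Q(\beta,L)$ where $\|f\|_\infty=\sup_{[0,1]}|f|\le Q$. Fix a continuous, strictly increasing loss $w$ of polynomial growth with $w(0)=0$. The risk of an estimator $\theta_n$ is
$$R_n(\theta_n)=\sup_{f\in\Sigma_Q(\beta,L)}\mathbb E_f\,w\big(\psi_n^{-1}\|\theta_n-f\|_\infty\big),\qquad \psi_n=\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+1}}.$$
Extending Korostelev (1993), Bertin (2004) showed for Hölder continuous $\mu$ that
$$\lim_{n\to\infty}\inf_{\theta_n}R_n(\theta_n)=w(C_0'),\qquad C_0'=\Big(\sigma^{2\beta}L\Big(\frac{\beta+1}{2\beta^2\mu_0}\Big)^\beta\Big)^{\frac1{2\beta+1}}.$$
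An estimator with $\limsup R_n(\theta_n)\le w(C_0')$ is called asymptotically exact.

Bertin's exact estimator is a polygon whose vertices are kernel estimates with bandwidth $h\asymp\psi_n^{1/\beta}$. It has about $(\log n)/h$ knots, although $1/h$ knots are enough for the rate $\psi_n$. We ask whether an unbounded oversampling factor is necessary and, more generally, what size an estimator must have to attain a given constant $C\ge C_0'$.

Donoho (1994) related exact constants in sup-norm to optimal recovery. Gaïffas (2007) treated random design for all $\beta>0$, with a normalization depending on $\mu(x)$. His estimator also uses a grid of step about $h/\log n$. These works put no restriction on the size of the estimator. For the $L_2$ risk, the exact estimator of Pinsker (1980) uses only $O(1/h)$ Fourier coefficients, and Zhu and Lafferty (2018) found how his constant changes under a storage constraint. Yang, Pilanci and Wainwright (2017) gave sketch dimensions that preserve the minimax rate in $L_2$.

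Our answer depends on a feature of the design that the constant $C_0'$ does not see, namely the flatness of $\mu$ near its minimum. At a quadratic minimum, for example, a polygon with $O(1/h)$ fixed knots can be exact if and only if $\beta>1/2$. With $O(1/h)$ knots chosen from the responses, it can be exact for every $\beta\le1$. Section 2 states the results and Section 3 contains the proofs.

## 2 The main results and the estimators

We consider five types of estimators of size $N$.

- **step:** $\theta_n$ is constant on each cell of a partition of $[0,1]$ into at most $N$ intervals. The partition may depend on $X$ but not on $Y=(Y_1,\dots,Y_n)$.
- **poly:** $\theta_n$ is affine on each cell of such a partition.
- **stat:** $\theta_n$ is a function of $X$ and of at most $N$ linear forms in $Y$, whose coefficients may depend on $X$.
- **free:** $\theta_n$ is affine on each of at most $N$ intervals, which may depend on $X$ and $Y$.
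- **space:** $\theta_n$ belongs to a linear space of dimension at most $N$, which may depend on $X$.

In every case the estimator may be nonlinear in $Y$. Bertin's estimator is of types poly and stat. Let $R_n^\bullet(N)$ be the infimum of $R_n(\theta_n)$ over the estimators of type $\bullet$ and size $N$.

For $C\ge C_0'$ put $h=h_n(C)=(C\psi_n/L)^{1/\beta}$. The size needed to attain $C$, in units of $1/h$, is
$$s_\bullet(C)=\inf\Big\{\kappa>0:\ \limsup_{n\to\infty}R_n^\bullet(\kappa/h)\le w(C)\Big\}\in[0,\infty].$$
It is governed by
$$\Delta_C(x)=1-\frac{\mu_0}{\mu(x)}\Big(\frac{C_0'}{C}\Big)^{2+1/\beta}\in[0,1),\qquad J_p(C)=\int_0^1\Delta_C(x)^{-1/p}\,dx.$$
One may read $\Delta_C(x)$ as the proportion of the observations near $x$ that can be spared when aiming at the constant $C$.

Define
$$A(d)=\int_{\mathbb R}\Big(1-\frac{|s|^\beta+|s-d|^\beta}{2}\Big)_+^2ds.$$
This function is continuous and strictly decreasing on $[0,2^{1/\beta}]$, and $A(2^{1/\beta})=0$ (see the appendix). For $\Delta\in[0,1)$, let $d(\Delta)$ solve $A(d)=(1-\Delta)A(0)$.

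**Theorem 1.** *For every $C\ge C_0'$,*
$$s_{\rm step}(C)=\int_0^1\frac{dx}{d(\Delta_C(x))}.$$

From now on, $c$ and $D$ are positive constants that depend only on $\beta$ and may change from line to line. Constants $D_\varepsilon$ may also depend on $\varepsilon$.

**Theorem 2.** *For every $C\ge C_0'$ and for $\bullet\in\{{\rm poly},{\rm stat}\}$,*
$$cJ_{2\beta+1}(C)-D\le s_\bullet(C)\le DJ_{2\beta+1}(C).$$
*If $\beta<1$, then for every $\varepsilon\in(0,1)$,*
$$(1-\varepsilon)\gamma_\beta J_{2\beta+1}(C)-D_\varepsilon\le s_{\rm stat}(C)\le(1+\varepsilon)\gamma_\beta J_{2\beta+1}(C)+D_\varepsilon,\tag{1}$$
*where*
$$\gamma_\beta=\frac1\pi\Big(\frac{(\beta+1)\,\Gamma(\beta)^2\sin^2(\pi\beta/2)}{\pi}\Big)^{\frac1{2\beta+1}}.$$
*The upper bounds are attained by estimators that are linear in $Y$.*

**Theorem 3.** *For every $C\ge C_0'$,*
$$cJ_{2\beta+2}(C)-D\le s_{\rm free}(C)\le DJ_{2\beta+2}(C).$$
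*The same lower bound holds for $s_{\rm space}(C)$. So does the upper bound if $\beta\le1/2$.*

Since $\Delta_{C_0'}=1-\mu_0/\mu$, the choice $C=C_0'$ gives an integral test.

**Corollary.** *Let $p=2\beta+1$ for the types poly and stat. Let $p=2\beta+2$ for the type free and, if $\beta\le1/2$, for the type space. An asymptotically exact estimator of the given type and of size $O(\psi_n^{-1/\beta})$ exists if and only if*
$$\int_0^1(\mu(x)-\mu_0)^{-1/p}\,dx<\infty.$$

Our estimators start from a fine regressogram. For the type poly, it is smoothed with the kernel proportional to $(1-|t|^\beta)_+$ and interpolated on a grid of local step $ch\Delta_C(x)^{1/(2\beta+1)}$. For (1), the cusp of this kernel is replaced by a partial Fourier sum. The better exponent in Theorem 3 arises because the kernel estimate is hard to approximate only where its error is certified to be smaller than in the worst case.

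Each bound above has the form $\int_0^1\nu(\Delta_C(x))dx$, where $\nu$ is continuous, non-increasing and bounded below on $(0,1)$, and $\nu(0)=\nu(0+)=\infty$. It is enough to prove two statements for $C>C_0'$. For the upper bounds (Subsection 3.1),
$$\kappa>\int\nu(\Delta_C)\ \Longrightarrow\ \limsup_n R_n^\bullet(\kappa/h)\le w(C).\tag{2}$$
For the lower bounds (Subsection 3.2),
$$\kappa<\int\nu(\Delta_C)\ \Longrightarrow\ \liminf_n R_n^\bullet(\kappa/h)\ge w(C).\tag{3}$$
Indeed, given $C\ge C_0'$, apply (2) and (3) to $C'\downarrow C$. We have $\int\nu(\Delta_{C'})\uparrow\int\nu(\Delta_C)$ and $h_n(C')/h_n(C)\to1$. The theorems follow because $w$ is continuous and strictly increasing.

**Remarks:**

(i) If $\mu(x)-\mu_0\asymp|x-x_0|^\alpha$, the test reads $\alpha<p$. Take $\alpha=2$ and $\beta\le1/2$. Then no linear estimator of rank $O(1/h)$ is exact, but some nonlinear estimator with values in a fixed space of dimension $O(1/h)$ is exact.

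(ii) For the uniform design the test fails, so unbounded oversampling is necessary. Any factor tending to infinity is sufficient, since $s_\bullet(C)<\infty$ for all $C>C_0'$. For $\beta<1$, the best constant $C(\kappa)$ attainable with $\kappa/h_n(C_0')$ linear statistics satisfies
$$\frac{C(\kappa)}{C_0'}-1\sim\frac{\beta}{2\beta+1}\Big(\frac{\gamma_\beta}{\kappa}\Big)^{2\beta+1},\qquad\kappa\to\infty.$$

(iii) For $\beta=1$, the number $d(\Delta)$ in Theorem 1 is the root in $[0,2)$ of $d^2(3-d)=4\Delta$.

(iv) For the type space with $\beta>1/2$, we obtain only $cJ_{2\beta+2}-D\le s_{\rm space}\le DJ_3$. We do not determine the exponent in that case.

## 3 Proofs

Fix $C>C_0'$ and put
$$r=C\psi_n=Lh^\beta,\qquad T=1/h,\qquad \ell=\frac{\log n}{2\beta+1}\sim\log T,\qquad b=4^{1/\beta}.$$
We work on $[0,T]$ with $F(t)=f(ht)/r$ and $q(t)=\theta_n(ht)/r$. Then $F$ belongs to $H=\Sigma(\beta,1)$, and the constant $C$ corresponds to the error $\|q-F\|_\infty=1$.

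Write $\Delta_t=\Delta_C(ht)$ and $\lambda_t=1/(1-\Delta_t)$. The function $\Delta_t$ stays in a compact subset of $(0,1)$, and its oscillation on intervals of bounded length tends to $0$ uniformly.

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbb R)$. Let
$$\varphi(s)=(1-|s|^\beta)_+,\qquad\varphi_t=\varphi(\cdot-t),\qquad a_1=\int\varphi,\qquad a=\|\varphi\|^2=A(0)=\frac{4\beta^2}{(\beta+1)(2\beta+1)}.$$
By the definition of $C_0'$, the random measure
$$M=\frac{ar^2}{2\ell\sigma^2}\sum_{i=1}^n\delta_{X_i/h}$$
has mean $\lambda_t\,dt$. Let $\Omega_n$ be the event that $|M(I)-\int_I\lambda_tdt|\le1/\ell$ for all intervals $I\subset[0,T]$ of length at most $1$. Bernstein's inequality, applied to cells of length about $\ell^{-2}$, gives $\mathbb P(\Omega_n^c)=O(n^{-k})$ for every $k$, because $nh$ exceeds a positive power of $n$. On $\Omega_n$,
$$\int u\,dM=\lambda_t\int u+o(1),\tag{4}$$
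uniformly over bounded equicontinuous families of functions $u$ supported in $[0,T]$ within a bounded distance of $t$.

### 3.1 Proof of inequality (2)

#### 3.1.1 Preliminaries

Divide $[0,T]$ into $\lceil T\sqrt\ell\rceil$ equal cells. On each cell let $g$ be the mean of the corresponding $Y_i/r$, and $0$ if the cell is empty. Extend $g$ and $F|_{[0,T]}$ to $\mathbb R$ by reflection at $0$ and $T$; the extension of $F$ is in $H$. Let $\|\cdot\|_t$ be the norm of $L_2[t-b,t+b]$.

Fix $\varepsilon\in(0,1/2]$ and put $\eta_t=(1-\varepsilon)\Delta_t$. We take $\varepsilon=1/2$ except in the proofs of Theorem 1 and of (1). For any $g\in L_2[0,T]$, let $\mathcal K(g)$ be the set of reflected functions $F'\in H$, bounded by $Q/r$, such that
$$\|F'-g\|_t^2\le a(1-\eta_t)\quad\text{for all }t\in[0,T].$$
The lemmas and propositions are proved in Subsection 3.3.

**Lemma 1.** *Uniformly in $f\in\Sigma_Q(\beta,L)$, we have $\mathbb P_f(F\in\mathcal K(g))\to1$, and all moments of $V_nI_{\Omega_n}$ are bounded, where $V_n=\sup_t\|F-g\|_t$.*

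The next lemma is the usual bound of optimal recovery (cf. Donoho, 1994), written so as to display the cost of changing the kernel.

**Lemma 2.** *Let $k\ge0$ be supported in $[t-b,t+b]$, with $\int k=a_1$, and put*
$${\rm pen}_t(k)=\|k-\varphi_t\|^2+2\int k(s)\,(|s-t|^\beta-1)_+\,ds.$$
*Then every $F\in\mathcal K(g)$ satisfies*
$$|a_1F(t)-\langle k,g\rangle|\le a_1+\tfrac12\big({\rm pen}_t(k)-a\eta_t\big).$$

For an interval $I=[t_0,t_1]$ of length $\delta\le1/4$ and a point $t=(1-\vartheta)t_0+\vartheta t_1\in I$, let
$$u_{I,t}=(1-\vartheta)\varphi_{t_0}+\vartheta\varphi_{t_1}-\varphi_t.$$

**Lemma 3.** *The function $u_{I,t}$ has integral $0$ and vanishes for $|s-t|>1+\delta$. With $y=|s-t|$,*
$$|u_{I,t}(s)|\le D\big(\delta^\beta I_{\{y\le2\delta\}}+(1-\beta)\delta^2y^{\beta-2}I_{\{y>2\delta\}}+\delta I_{\{|y-1|\le\delta\}}\big).$$
*In particular, $\|u_{I,t}\|_1\le D\delta^{\beta+1}$ and ${\rm pen}_t(\varphi_t+u_{I,t})\le D\delta^{2\beta+1}$.*

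For each type we shall construct, whenever $\mathcal K(g)\neq\emptyset$, a function $q_g$ of the required size such that
$$\|q_g-F'\|_\infty\le1\quad\text{for all }F'\in\mathcal K(g).\tag{5}$$
Let us check that this gives (2).

For the types poly and stat, $q_g(t)=\langle k_t,g\rangle/a_1$ with bounded kernels $k_t$ that are as in Lemma 2 and do not depend on $g$. We use this formula for all $g$. The error is at most $D(1+V_n)$.

For the other types, if $\mathcal K(g)$ is empty, we replace $g$ by a reflected $\hat g\in H$, bounded by $Q/r$, that minimizes $\sup_t\|\hat g-g\|_t$ to within $1$. Then $\hat g\in\mathcal K(\hat g)$. In either case $q$ is within $1$ of some $F'\in H$ with $\sup_t\|F'-F\|_t\le2V_n+1$, so the error is again at most $D(1+V_n)$. The choices can be made measurable by allowing $1+1/n$ in (5) and taking the first suitable member of a countable family.

In all cases the moments of the error grow at most polynomially in $n$, so $\Omega_n^c$ is negligible. Lemma 1, (5) and the Cauchy–Schwarz inequality now give $\limsup R_n\le w(C)$.

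#### 3.1.2 Step estimators

Partition $[0,T]$ into cells $I$ with $|I|\le d(\min_I\eta_t)$. This can be done with
$$(1+o(1))\,T\int_0^1\frac{dx}{d((1-\varepsilon)\Delta_C(x))}$$
cells. Suppose that $F(t)-F'(t')>2$ for some $t,t'\in I$ and $F,F'\in\mathcal K(g)$. Then $F(s)-F'(s)>2-|s-t|^\beta-|s-t'|^\beta$ for all $s$, and hence
$$\|F-F'\|_t^2>4A(|t-t'|)\ge4a(1-\eta_t).$$
This contradicts the triangle inequality. So the values taken on $I$ by the members of $\mathcal K(g)$ lie in an interval of length $2$, and its midpoint satisfies (5) on $I$. Letting $\varepsilon\to0$ gives the upper bound in Theorem 1.

#### 3.1.3 Fixed knots and linear statistics

Divide $[0,T]$ into $\lceil4T\rceil$ equal blocks $B$, so that $1/8\le|B|\le1/4$, and put $\eta_B=\min_B\eta_t$. We count parameters block by block. The totals are Riemann sums for the integrals in the theorems.

Put $S(t)=\langle\varphi_t,g\rangle$. Divide $B$ into at most $D\eta_B^{-1/(2\beta+1)}$ equal intervals, short enough that ${\rm pen}_t(\varphi_t+u_{I,t})\le a\eta_B$ (Lemma 3). By Lemma 2, the polygon interpolating $S/a_1$ at these knots satisfies (5). It is linear in $Y$ and determined by its values at the knots. This proves the first upper bound of Theorem 2 for both types.

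To prove (1) we isolate the cusp of $\varphi$. Let $\zeta$ be smooth and even, with values in $[0,1]$, equal to $1$ near $0$ and supported in $[-\varepsilon/16,\varepsilon/16]$. Put $\varphi^c=\zeta\varphi$ and $\varphi^e=\varphi-\varphi^c\ge0$. With $\hat u(z)=\int u(s)e^{-isz}ds$, the classical asymptotics at an algebraic singularity give, as $|z|\to\infty$,
$$\widehat{\varphi^c}(z)\sim m_\beta|z|^{-\beta-1},\qquad \widehat{\varphi^e}(z)=O(z^{-2}),\qquad m_\beta=2\Gamma(\beta+1)\sin\frac{\pi\beta}2.\tag{6}$$
The constant $\gamma_\beta$ is defined so that, for all $\kappa>0$,
$$\frac1{2\pi}\int_{|z|>\pi\kappa}m_\beta^2|z|^{-2\beta-2}dz=a\Big(\frac{\gamma_\beta}{\kappa}\Big)^{2\beta+1}.\tag{7}$$

Let $B'$ be the interval of length $(1+\varepsilon)|B|$ with the same centre as $B$. For $t\in B$, the function $\varphi^c_t$ is supported in $B'$, and $\varphi_t\ge1-2^{-\beta}$ on $B'$.

Given a grid of step $\delta$ in $B$, define $u^e_t$ like $u_{I,t}$, with $\varphi^e$ in place of $\varphi$. The function $\varphi^e$ is Lipschitz, with bounded second derivative away from $\pm1$. Therefore
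$$|u_t^e(s)|\le D_\varepsilon\big(\delta^2+\delta I_{\{||s-t|-1|\le\delta\}}\big),\qquad {\rm pen}_t(\varphi_t+u_t^e)\le D_\varepsilon\delta^3.\tag{8}$$

Now let $\beta<1$. Take $\delta\asymp\eta_B^{\alpha}$ with $1/3<\alpha<1/(2\beta+1)$, and $\kappa_B=(1+\varepsilon)\gamma_\beta\eta_B^{-1/(2\beta+1)}$. Let $\Pi$ be the projection of $L_2(B')$ on the Fourier modes with frequency $|z|\le\pi\kappa_B$, extended by $0$ outside $B'$. We use the kernel
$$k_t=\varphi^e_t+u^e_t+\Pi\varphi^c_t,$$
whose integral is $a_1$. By Parseval's identity, (6) and (7), as $\eta_B\to0$ and uniformly in $t\in B$,
$$\|\varphi_t^c-\Pi\varphi_t^c\|^2\sim a(1+\varepsilon)^{-2\beta-1}\eta_B,\qquad\|\varphi^c_t-\Pi\varphi^c_t\|_\infty\to0.$$
Also $\delta^3=o(\eta_B)$. So when $\eta_B$ is below a threshold depending only on $\beta$ and $\varepsilon$, we have $k_t\ge0$ and ${\rm pen}_t(k_t)\le a\eta_B$, and Lemma 2 gives (5) on $B$. On the other blocks we use the polygon above.

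In both cases the kernels $k_t$, $t\in B$, span a space of dimension at most
$$|B|\big((1+\varepsilon)^3\gamma_\beta\,\eta_B^{-1/(2\beta+1)}+D_\varepsilon\big).$$
As $\varepsilon$ is arbitrary, this proves the upper bound in (1).

#### 3.1.4 Free knots and linear spaces

By Lemma 2 with $k=\varphi_t$, the pointwise supremum and infimum of $\mathcal K(g)$ differ by at most $2$. Both belong to $H$. Truncating $g$ between them can only enlarge $\mathcal K(g)$. We may therefore assume that
$$\text{the oscillation of }g\text{ on each interval }[t-b,t+b]\text{ is at most }10.\tag{9}$$

Define
$$E(t)=\sup\Big\{\langle u,g\rangle-\tfrac12\|u\|^2:\ \int u=0,\ |u|\le\varphi_t\Big\}\ge0.$$
Applying Lemma 2 to both $\varphi_t+u$ and $\varphi_t-u$ gives, for $F\in\mathcal K(g)$ and $t\in B$,
$$|a_1F(t)-S(t)|\le a_1-\tfrac12a\eta_B-E(t).\tag{10}$$

**Proposition 1.** *Assume (9) and let $0<\eta\le1/2$. There is a polygon $\tilde S$ that interpolates $S$ at no more than $D\eta^{-1/(2\beta+2)}$ knots of $B$, including its endpoints, and satisfies $|\tilde S-S|\le\eta+E$ on $B$.*

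Take $\eta=a\eta_B/2$. By (10), $q_g=\tilde S/a_1$ satisfies (5). This proves the upper bound for the type free.

For the type space we use the theorem of Kashin (1977); see also Temlyakov (2018, Chapter 2). It states that for $\alpha>1$ and every $m$, there is an $m$-dimensional space that approximates each periodic function $u$ uniformly to within $D_\alpha m^{-\alpha}\|u\|_{W_2^\alpha}$. Here $\|u\|_{W_2^\alpha}^2=\sum_l(1+|l|)^{2\alpha}|\hat u_l|^2$.

Keep the notation of Subsection 3.1.3, now with $\delta\asymp\eta_B^{1/3}$ and a small enough constant. Let $\bar g$ be the mean of $g$ on $B'$, and put $v=(g-\bar g)I_{B'}$. By (8) and (9), the kernels $\varphi_t+u^e_t\pm c_0v$ are nonnegative for a small constant $c_0\le1/2$. Their penalty is at most $2c_0^2\|v\|^2+a\eta_B/2$. Lemma 2 gives
$$|a_1F(t)-\langle\varphi_t+u_t^e,g\rangle|\le a_1-\tfrac14a\eta_B-\tfrac12c_0\|v\|^2.\tag{11}$$

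As a function of $t\in B$, the quantity $\langle\varphi_t+u^e_t,g\rangle$ is the sum of a polygon on the grid of step $\delta$ and of $\langle\varphi_t^c,v\rangle$. The latter is the restriction of a $|B'|$-periodic convolution, whose $W_2^{\beta+1}$ norm is at most $D\|v\|$ by (6). Kashin's space approximates it to within
$$D\|v\|m^{-\beta-1}\le\tfrac12c_0\|v\|^2+Dm^{-2\beta-2}.$$
With $m=\lceil D\eta_B^{-1/(2\beta+2)}\rceil$, inequality (11) gives (5). The dimension used on $B$ is at most $D(\eta_B^{-1/(2\beta+2)}+\eta_B^{-1/3})$. This completes the upper bounds of Theorem 3 and Remark (iv).

### 3.2 Proof of inequality (3)

#### 3.2.1 Preliminaries

It is enough to find priors on $F$, independent of $X$, under which
$$\sup_q\mathbb P(\|q-F\|_\infty<1)\to0,\tag{12}$$
the supremum being over the estimators of the given type and of size $N\le\kappa T$.

Fix $\Lambda\ge2b+1$. Place in $[0,T]$ as many intervals $W_j$ of length $\Lambda$ as possible, separated by gaps of length $b$. We call them *sites*. The *core* $W_j^\circ$ is obtained by removing a length $b$ at each end. Let $\Delta_j$ and $\lambda_j$ be the values of $\Delta_t$ and $\lambda_t$ at the centre of $W_j$.

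Let $H_j$ be the set of functions in $H$ that are bounded by $1$ and vanish outside $W_j$. Because of the gaps, any sum $\sum_jF_j$ with $F_j\in H_j$ lies in $H$, as in Bertin (2004). For large $n$ it corresponds to an element of $\Sigma_Q(\beta,L)$.

Fix $\rho\in(0,1)$. We say that $G\in H_j$ *forces* the sign $\varsigma\in\{-1,1\}$ at $t\in W_j^\circ$ if
$$\int\big(1-|s-t|^\beta-\varsigma G(s)\big)_+^2ds\le a(1-\Delta_j)(1-\rho).\tag{13}$$
The associated *alternative* is $G'=\varsigma\max(\varsigma G,\,1-|\cdot-t|^\beta)$. It belongs to $H_j$, it satisfies $G'(t)=\varsigma$, and $\|G'-G\|^2$ is the left side of (13).

Suppose that each site carries a nonempty list of functions of $H_j$, and that each function comes with a list of pairs $(t,\varsigma)$ which it forces. All lists have length bounded independently of $n$. An unused site carries only the function $0$, with no pairs. Let $\mathcal F_j$ consist of the listed functions and their alternatives.

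The prior is defined independently at each site. Draw $G_j$ uniformly from the list. With probability $9/10$, put $F_j=G_j$ and call the site *plain*. Otherwise draw $F_j$ uniformly from $\mathcal F_j$. Finally put $F=\sum_jF_j$.

**Proposition 2.** *Let $Z_n$ be the number of plain sites at which $\varsigma q(t)\le0$ for some pair $(t,\varsigma)$ listed for $G_j$. For every $\varepsilon>0$, uniformly over all estimators,*
$$\mathbb P(\|q-F\|_\infty<1,\ Z_n\ge\varepsilon T)\to0.$$

**Lemma 4.** *There is $c_1>0$, depending only on $\beta$, with the following property. Let $t_i=t_0+i\delta$, let $k\ge1$ satisfy $k\delta\le1/2$, and let $\varsigma_1,\dots,\varsigma_k$ be signs. Then some $G\in H$, bounded by $1$ and supported in $[t_0,t_{k+1}]$, satisfies*
$$\|\varphi_{t_i}-\varsigma_iG\|^2\le a\big(1-c_1\delta^{2\beta+1}/k\big),\qquad i=1,\dots,k.$$

The left side of (13) is at most $\|\varphi_t-\varsigma G\|^2$, and $1-2\Delta\le(1-\Delta)^2$. So with $\rho=\min\Delta_C$, the function in Lemma 4 forces all its signs at points of $W_j^\circ$ as soon as
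$$c_1\delta^{2\beta+1}/k\ge2\Delta_j.\tag{14}$$

#### 3.2.2 Fixed partitions

We first find lengths $e_j$ such that, on every interval $[t,t+e_j]\subset W_j^\circ$, some $G\in H_j$ forces a sign pattern that cannot occur within one cell.

*Type step.* Let $A(e_j)=a(1-\Delta_j)(1-\rho)$ and $t'=t+e_j$. The function $(|s-t'|^\beta-|s-t|^\beta)/2$ is in $H$ and bounded by $1$. Truncating it at $\pm{\rm dist}(s,W_j^c)^\beta$ gives $G\in H_j$. The truncation acts only at distance at least $2^{1/\beta}$ from $t$ and $t'$, where the integrands in (13) vanish. So the left side of (13) equals $A(e_j)$ for both $(t,+1)$ and $(t',-1)$. No constant function has these signs.

*Type poly.* Let $\delta_j=(6\Delta_j/c_1)^{1/(2\beta+1)}$. If $\delta_j\le1/6$, put $e_j=2\delta_j$ and use Lemma 4 with the signs $(+,-,+)$, which no affine function has. Otherwise leave the site unused and put $e_j=\infty$. In both cases $1/e_j\ge c\Delta_j^{-1/(2\beta+1)}-D$.

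For either type, list these functions $G$ for all $t\in\omega\mathbb Z$ such that $[t,t+e_j]\subset W_j^\circ$, where $\omega>0$ is small. Call a site *sparse* if some cell meets its core in an interval longer than $e_j+2\omega$. This depends only on $X$. If a site is not sparse, then at least
$$\frac{\Lambda-2b}{e_j+2\omega}-1\tag{15}$$
cells begin in its core.

Let $\kappa$ be below the claimed lower bound. Choose $\omega$ small, $\Lambda$ large and, for the type step, $\rho$ small. Then the sum of (15) over all sites exceeds $\kappa T$ by a fixed multiple of $T$. Its terms are bounded, so for every $X$ a fixed positive fraction of the sites are sparse.

Each sparse site, independently and with probability bounded below, is plain and receives a function $G_j$ whose interval lies inside one cell. Such a site counts in $Z_n$, whatever the values of $q$. Hence $\mathbb P(Z_n\ge\varepsilon T)\to1$ for some $\varepsilon>0$, and Proposition 2 gives (12).

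#### 3.2.3 Free knots and linear spaces

We count sign patterns, as is done for noiseless approximation by Maiorov and Ratsaby (1999). Take $\Lambda=2b+1$ and $k_j=\lfloor c\Delta_j^{-1/(2\beta+2)}\rfloor$. If $k_j\ge1$, place $k_j$ points with spacing $1/(2k_j)$ in $W_j^\circ$. For $c$ small, (14) holds, and we list the $2^{k_j}$ functions given by Lemma 4. The total number of points is
$$K=\sum_jk_j\ge T\big(cJ_{2\beta+2}(C)-D\big).$$
We may suppose that the bracket is positive.

The forced signs form a uniform vector in $\{-1,1\}^K$, independent of $X$. With probability tending to $1$, the sites that are not plain contain at most $K/5$ points. By Proposition 2, up to an event of vanishing probability, $\|q-F\|_\infty<1$ implies that $q$ has the forced sign at $3K/4$ points or more.

For one fixed sign pattern, such an agreement has probability at most $e^{-K/8}$ by Hoeffding's inequality. Given $X$, the possible sets $\{q>0\}$ form a class of Vapnik–Chervonenkis dimension at most $2N$. Indeed, for the type free they are unions of $N$ intervals, and for the type space they are the positivity sets of an $N$-dimensional space. By Sauer's lemma there are at most $(eK/2N)^{2N}$ patterns when $2N\le K$. If $N\le cK$ with $c$ small, this number is at most $e^{K/16}$, and (12) follows.

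#### 3.2.4 Linear statistics

Let $\tau(\Delta)$ be any continuous positive function on $(0,1)$, and put
$$\nu_*(\Delta)=\frac1{\tau(\Delta)}\Big(\frac1{2\pi}\int\min\big(|\hat\varphi(z)|^2,\tau(\Delta)\big)dz-a\Delta\Big).$$
We prove (12) for $\kappa<\int\nu_*(\Delta_C)$. This gives the remaining lower bounds of Theorem 2, by the following choices.

- If $\beta<1$, put $y=\gamma_\beta\Delta^{-1/(2\beta+1)}$ and $\tau=m_\beta^2(\pi y)^{-2\beta-2}$. By (7), $a\Delta=y\tau/(2\beta+1)$. By (6), the integral term is $(1+o(1))(y\tau+a\Delta)$ as $\Delta\to0$. Hence $\nu_*(\Delta)\sim\gamma_\beta\Delta^{-1/(2\beta+1)}$.
- If $\beta=1$, then $\hat\varphi(z)=4z^{-2}\sin^2(z/2)$, and the integral term is at least $c\tau^{3/4}$ for small $\tau$. Taking $\tau=D\Delta^{4/3}$ gives $\nu_*(\Delta)\ge c\Delta^{-1/3}$ for small $\Delta$.

In both cases $\nu_*$ is bounded away from $\Delta=0$.

Place in each core a grid of $k=\lfloor(\Lambda-2b)/\omega\rfloor$ points $t_{j,i}$ with step $\omega$. The prior is $F=\sum_j\varsigma_j\varphi_{t_j}$, where $t_j$ is a uniform grid point of site $j$ and $\varsigma_j$ is a uniform sign, all independent.

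Fix $X\in\Omega_n$ and identify $\mathbb R^n$ with $L_2(M)$. Let $P$ be the orthogonal projection on the span of the $N$ coefficient vectors. Then $q$ is a function of $PY$. Call a grid point $t$ *weak* if $\|P\varphi_t\|_M^2\le a(1-\rho)$.

**Many sites have a weak point.** We adapt the trace argument of Ismagilov (1968). Let $\alpha_l$ and $f_l$ be the nonzero eigenvalues and orthonormal eigenvectors of the operator $\omega\lambda_j^{-1}\sum_i\varphi_{t_{j,i}}\otimes\varphi_{t_{j,i}}$ on $L_2(M)$. Put $N_j=\sum_l\|Pf_l\|_M^2$. Different sites give orthogonal vectors, so $\sum_jN_j\le N$. With $\tau=\tau(\Delta_j)$,
$$\frac{\omega}{\lambda_j}\sum_i\|(I-P)\varphi_{t_{j,i}}\|_M^2=\sum_l\alpha_l\big(1-\|Pf_l\|_M^2\big)\ge\sum_l\min(\alpha_l,\tau)-\tau N_j.\tag{16}$$

By (4), the $\alpha_l$, completed by zeros, converge uniformly in $j$ to the eigenvalues $\alpha_l^0$ of the Toeplitz matrix $(\omega\langle\varphi_{i\omega},\varphi_{i'\omega}\rangle)_{i,i'\le k}$. By Poisson's formula, its symbol on $|z|\le\pi/\omega$ is $\sum_m|\hat\varphi(z+2\pi m/\omega)|^2\ge|\hat\varphi(z)|^2$. Szegő's theorem states that, as $k\to\infty$, the empirical distribution of the eigenvalues converges to the distribution of the symbol (Grenander and Szegő, 1958). Therefore
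$$\lim_{k\to\infty}\frac1{k\omega}\sum_l\min(\alpha^0_l,\tau)\ge\frac1{2\pi}\int_{-\pi/\omega}^{\pi/\omega}\min(|\hat\varphi|^2,\tau),$$
and the convergence is uniform for $\tau$ in compact sets.

If site $j$ has no weak point, (4) bounds the left side of (16) by $k\omega\,a(\Delta_j+\rho+o(1))$. Given $\varepsilon>0$, choose $\rho$ and $\omega$ small and then $\Lambda$ large. For large $n$, every such site satisfies
$$N_j\ge(\Lambda+b)\big(\nu_*(\Delta_j)-\varepsilon\big).$$
Since $\sum_jN_j\le\kappa T$ and $\kappa<\int\nu_*(\Delta_C)$, a fixed positive fraction of the sites have a weak point. Consequently, with probability tending to $1$, the set $\mathcal J=\{j:t_j\text{ is weak}\}$ has cardinality of order $T$.

**The signs at weak points cannot all be recovered.** Reveal to the statistician all the $t_j$ and the signs outside $\mathcal J$. Reveal also independent variables $\mathcal N(\varsigma_j\sqrt{\rho\ell},1)$ for $j\in\mathcal J$. The experiment is then the observation of $\sum_{j\in\mathcal J}\varsigma_jv_j+Z$, where $Z$ is a standard Gaussian vector and
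$$v_i\cdot v_j=\frac{2\ell}{a}\langle P\varphi_{t_i},P\varphi_{t_j}\rangle_M+\rho\ell\,I_{\{i=j\}}.$$

Thus $\rho\ell\le|v_j|^2\le(2-\rho)\ell$. The $\varphi_{t_j}$ are orthogonal, so this Gram matrix has operator norm $O(\ell)$. The correlation matrix therefore has bounded norm, and each of its rows has a bounded number of entries exceeding $\rho/4$ in modulus. A greedy selection gives $\mathcal J'\subset\mathcal J$, of cardinality of order $T$, on which all pairwise correlations are at most $\rho/4$ in modulus.

If $\|q-F\|_\infty<1$, the values $q(t_j)$ give all the signs correctly. The probability of this is largest for the maximum likelihood rule. That rule is correct only if no single change of sign increases the likelihood, which requires
$$\max_{j\in\mathcal J'}\frac{-\varsigma_j\,Z\cdot v_j}{|v_j|}\le\sqrt{(2-\rho)\ell}.$$
By Slepian's lemma, this maximum is stochastically larger than that of $|\mathcal J'|$ standard Gaussian variables with common correlation $\rho/4$. The latter maximum is $(1+o_P(1))\sqrt{(2-\rho/2)\ell}$. This proves (12).

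### 3.3 Proofs of lemmas and propositions

#### 3.3.1 Proof of Lemma 1

Fix $X\in\Omega_n$. The conditional bias of $g$ is at most $\ell^{-\beta/2}$. Its noise on a cell $I$ is Gaussian with variance $a/(2\ell M(I))$, and $M(I)=(1+o(1))\lambda_t|I|$ for $t\in I$. So if $[t-b,t+b]\subset[0,T]$, the squared norm of the noise on this interval is at most
$$(1+o(1))\,a(1-\Delta_t)\,\frac{\chi_t}{2\ell},$$
where $\chi_t$ is a chi-square variable with $O(\sqrt\ell)$ degrees of freedom.

There are at most $e^{\ell(1+o(1))}$ distinct variables $\chi_t$. For $0<\vartheta<1$, Chernoff's bound gives
$$\mathbb P\big(\max_t\chi_t>2\ell y\big)\le\exp\big(\ell(1+o(1)-\vartheta y)\big).$$
Hence $\max_t\chi_t/(2\ell)\le1+o_P(1)$, and this variable has bounded moments.

The remaining intervals involve only $O(\sqrt\ell)$ cells in all, each at most twice. On them the norm of the noise tends to $0$, together with all its moments. The lemma follows because $\Delta_t-\eta_t$ is bounded below by a positive constant.

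#### 3.3.2 Proof of Lemma 2

We have
$$|a_1F(t)-\langle k,g\rangle|\le\int k(s)|s-t|^\beta ds+\tfrac12\|k\|^2+\tfrac12\|F-g\|_t^2.$$
Substitute $|s-t|^\beta=1-\varphi_t(s)+(|s-t|^\beta-1)_+$ and $\|F-g\|_t^2\le\|\varphi_t\|^2-a\eta_t$, and complete the square.

#### 3.3.3 Proof of Lemma 3

The number $u_{I,t}(s)$ is the error of linear interpolation of $t'\mapsto\varphi(s-t')$ on $I$. If $y\le2\delta$, use $\varphi\in H$. If $|y-1|\le\delta$, use that $\varphi$ is Lipschitz outside $[-1/2,1/2]$. Otherwise the second derivative on $I$ is at most $\beta(1-\beta)(y/2)^{\beta-2}$ in modulus. This gives the pointwise bound, and the other bounds follow by integration.

#### 3.3.4 Proof of Proposition 1

We use adaptive bisection, as in Birman and Solomjak (1967). Call a dyadic subinterval $I$ of $B$ *bad* if, for some $t_I\in I$,
$$e_I:=|\langle u_{I,t_I},g\rangle|>\eta+E(t_I).$$
Starting from $B$, bisect every bad interval. The interpolant on the resulting partition has the required accuracy, so it remains to count the bad intervals.

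By (9) and Lemma 3, $e_I\le D|I|^{\beta+1}$. Thus only $O(\log(1/\eta))$ lengths $\delta$ occur. Likewise, only $O(\log(1/\eta))$ ranges $e<e_I\le2e$ occur, with $e=2^i\eta$ and $i\ge0$.

Fix $\delta$ and $e$, and consider the corresponding bad intervals. Let $t_-$ and $t_+$ be the smallest and largest of their points $t_I$. Then $E(t_\pm)<2e$. Discard the three leftmost and the three rightmost intervals, and let $m$ be the number remaining. Over these, put $u=\sum\pm u_{I,t_I}$, with signs chosen so that $\langle u,g\rangle\ge me$.

The points $t_I$ lie in distinct intervals of length $\delta$, so summing the bounds of Lemma 3 gives
$$\|u\|_\infty\le D\delta^\beta,\qquad\|u\|_1\le Dm\delta^{\beta+1}\le D,\qquad\|u\|^2\le Dm\delta^{2\beta+1}.$$
At distance at least $1/4$ from $B$, the same bounds give $|u|\le D(\delta+m\delta^2)\le D\delta$. The support of $u$ lies in $[t_--1+\delta,\ t_++1-\delta]$.

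Let $s_0$ be the centre of $B$. On the part of this support to the left of $s_0$ we have $\varphi_{t_-}\ge\beta\delta$. Within $1/4$ of $B$ we have $\varphi_{t_-}\ge1-2^{-\beta}$. Hence $|u|\le D\varphi_{t_-}$ to the left of $s_0$, and similarly $|u|\le D\varphi_{t_+}$ to the right. Put
$$u_-=uI_{\{s\le s_0\}}-\frac{I_B}{|B|}\int_{s\le s_0}u,\qquad u_+=u-u_-.$$
These functions have integral $0$, and satisfy $|u_\pm|\le D_1\varphi_{t_\pm}$ and $\|u_\pm\|^2\le Dm\delta^{2\beta+1}$, where $D_1$ depends only on $\beta$.

If $m\ge5D_1$, we may use $5u_\pm/m$ in the definition of $E(t_\pm)$. This gives
$$4e>E(t_-)+E(t_+)\ge5e-D\delta^{2\beta+1}/m.$$
In all cases, therefore, at most $D(1+\delta^{2\beta+1}/e)$ bad intervals correspond to $(\delta,e)$.

Sum over $e$, and note that there are at most $1/\delta$ intervals of length $\delta$. The total number of bad intervals is at most
$$D\log^2(1/\eta)+D\sum_{\delta\ {\rm dyadic}}\min\big(\delta^{-1},\delta^{2\beta+1}/\eta\big)\le D\eta^{-1/(2\beta+2)}.$$

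#### 3.3.5 Proof of Proposition 2

Fix $X\in\Omega_n$. The sites are disjoint, so the $F_j$ are independent under the posterior. For $G'\in\mathcal F_j$, let $\mathcal L_j(G')$ be the likelihood ratio of $G'$ to the true $F_j$, computed from the observations in $W_j$. Given $F$, it has mean $1$, and its logarithm has the law $\mathcal N(-v/2,v)$ with
$$v=\frac{2\ell}{a}\int(G'-F_j)^2dM.$$

If the site is plain and $G'$ is an alternative of $G_j$, then $v\le2\ell(1-\rho+o(1))$ by (4) and (13). So with probability $1-o(1)$, uniformly in $j$, all these alternatives satisfy $\mathcal L_j(G')\ge e^{-\ell(1-\rho/2)}$, while $\sum_{\mathcal F_j}\mathcal L_j\le\ell$. The prior weights are bounded below, so each of these alternatives then has posterior probability at least $T^{-1+\rho/3}$. By Markov's inequality this holds at all but $o_P(T)$ plain sites.

Let $Z_n'$ be the number of sites at which the event $\{\sup_{W_j}|q-F_j|\ge1\}$ has posterior probability at least $T^{-1+\rho/3}$. If $\varsigma q(t)\le0$, the corresponding alternative satisfies $|q(t)-G'(t)|\ge1$. Hence $Z_n\le Z_n'+o_P(T)$, with a remainder that does not depend on $q$.

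The variable $Z'_n$ is a function of the data. By posterior independence,
$$\mathbb P\big(\|q-F\|_\infty<1,\ Z_n'\ge\varepsilon T/2\big)\le\big(1-T^{-1+\rho/3}\big)^{\varepsilon T/2}\to0.$$

#### 3.3.6 Proof of Lemma 4

Let $\chi(z)=(\cos\pi z+\cos2\pi z)I_{\{|z|\le1\}}$. This function is even and Lipschitz, with integral $0$. It is positive for $|z|<1/3$ and nonpositive elsewhere. Hence
$$c_\chi=-\int|z|^\beta\chi(z)\,dz=\int(3^{-\beta}-|z|^\beta)\chi(z)\,dz>0.$$

Put $\chi_i=\chi((\cdot-t_i)/(\vartheta\delta))$ with $\vartheta\le1/4$. Then $\langle\varphi_{t_i},\chi_i\rangle=c_\chi(\vartheta\delta)^{\beta+1}$. Since $\chi$ is orthogonal to affine functions, Taylor's formula gives
$$\sum_{l\ne i}|\langle\varphi_{t_i},\chi_l\rangle|\le D(1-\beta)(\vartheta\delta)^3\sum_{l\ne i}(|l-i|\delta)^{\beta-2}\le D\vartheta^{2-\beta}(\vartheta\delta)^{\beta+1}.$$
Fix $\vartheta$ so that $D\vartheta^{2-\beta}\le c_\chi/2$, and let $G=\alpha\sum_l\varsigma_l\chi_l$. Then
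$$\|\varphi_{t_i}-\varsigma_iG\|^2\le a-c\alpha\delta^{\beta+1}+Dk\alpha^2\delta.$$
Take $\alpha=c'\delta^\beta/k$ with $c'$ small. This gives the stated inequality and $|G|\le1$. Finally, $|G(s)-G(s')|\le D\alpha\min(1,|s-s'|/\delta)\le|s-s'|^\beta$, so $G\in H$.

## 4 Appendix

**Proposition 3.** *The function $A$ is continuous and strictly decreasing on $[0,2^{1/\beta}]$, and $A(2^{1/\beta})=0$.*

*Proof.* Let $k_d(s)=(1-\frac12|s|^\beta-\frac12|s-d|^\beta)_+$. The last assertion follows from $|s|^\beta+|s-d|^\beta\ge d^\beta$. The function $|y|^{\beta-1}$ is locally integrable, so by Fubini's theorem $A$ is absolutely continuous, with
$$A'(d)=-\beta\int_0^\infty y^{\beta-1}\big(k_d(d-y)-k_d(d+y)\big)dy.$$
Let $0<d<2^{1/\beta}$. The difference in the integrand is nonnegative because $|d-y|<d+y$. It is positive for small $y$ because $k_d(d)>0$. □

## References

Bertin, K. (2004). Minimax exact constant in sup-norm for nonparametric regression with random design. *J. Statist. Plann. Inference*, 123(2):225–242.

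Birman, M. Sh. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.*, 2(3):295–317.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, 99(2):145–170.

Gaïffas, S. (2007). Sharp estimation in sup norm with random design. *Statist. Probab. Lett.*, 77(8):782–794.

Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications*. University of California Press, Berkeley.

Ismagilov, R. S. (1968). On $n$-dimensional diameters of compacts in a Hilbert space. *Funct. Anal. Appl.*, 2(2):125–132.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR-Izv.*, 11(2):317–333.

Korostelev, A. (1993). An asymptotically minimax regression estimator in the uniform norm up to a constant. *Theory Probab. Appl.*, 38(4):875–882.

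Maiorov, V. and Ratsaby, J. (1999). On the degree of approximation by manifolds of finite pseudo-dimension. *Constr. Approx.*, 15(2):291–300.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, 16(2):120–133.

Temlyakov, V. (2018). *Multivariate Approximation*. Cambridge University Press, Cambridge.

Yang, Y., Pilanci, M. and Wainwright, M. J. (2017). Randomized sketches for kernels: fast and optimal nonparametric regression. *Ann. Statist.*, 45(3):991–1023.

Zhu, Y. and Lafferty, J. (2018). Quantized minimax estimation over Sobolev ellipsoids. *Inf. Inference*, 7(1):31–82.
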